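# Optimal estimation of quantile and expected shortfall when the quantile limit is not normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a distribution function is irregular at its $\alpha$-quantile, the empirical quantile may have a non-normal limit at some rate $a_n$, while the empirical expected shortfall keeps its usual normal limit. We ask whether this pair of estimators is then optimal, and show that it never is. A single estimator of the quantile converges at rate $a_{n^2}$ throughout all of Smirnov's non-normal domains of attraction. It needs no density, no second-order condition and no knowledge of the type of irregularity. The accompanying estimator of the expected shortfall is efficient, with strictly smaller variance than the empirical one. The rate $a_{n^2}$ is optimal on each domain. For two-sided singularities we also determine the exact minimax constant, and a joint limit law with independent components.

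## 1 Introduction

The risk of a financial position is commonly reported through a quantile of its profit-and-loss distribution, the value-at-risk, together with the mean below that quantile, the expected shortfall (ES). Both are usually estimated by their empirical versions.

The limit laws of the empirical $\alpha$-quantile were classified by Smirnov (1952); see also Knight (2002), and Sharipov and Wendler (2012) for dependent data. A positive derivative of the distribution function $F$ at the quantile gives a normal limit at rate $\sqrt n$. A kink of $F$, or a zero or pole of the density, gives a non-normal limit at a rate $a_n$ set by the local shape of $F$. Takatsu and Kuchibhotla (2025) study confidence sets in such cases.

Zwingmann and Holzmann (2016) proved that these irregularities leave the normal limit of the empirical ES unchanged, and found the joint limit of the two estimators. Finite-sample theory for the ES is developed by Bartl and Eckstein (2024).

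These works do not use the irregularity as information. But a non-normal limit means that $F$ has a singularity exactly at the quantile, and singularities can be seen in data. Is $a_n$, then, the rate of the problem or only that of the empirical quantile? And is the best possible estimator of the ES really unaffected? We are not aware of earlier work on these questions.

Locating a singularity is a classical subject. Chernoff and Rubin (1956) located a jump of a density at rate $n$. Nonparametric versions, under smoothness assumptions away from the singular point, include Chu and Cheng (1996) and, in signal and regression models, Korostelev (1987) and Raimondo (1998). Closest to our results is the theory of Ibragimov and Has'minskii (1981, Chapters V and VI) for jumps, zeros and poles of a density that is *known up to a parameter*; see also Dachian (2011). Smirnov's condition provides much less. It concerns a single point, allows arbitrary slowly varying factors, and does not even make $F$ continuous nearby.

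We show that it nevertheless suffices to find the rank of the true quantile in the sample up to $O_P(1)$. The empirical quantile misses this rank by order $\sqrt n$. Thus $n$ observations give the rate for which the empirical quantile needs $n^2$, and one term disappears from the variance of the ES. For jumps, poles and zeros of order less than one, the minimax constant over the whole domain of attraction equals the parametric one.

Section 2 introduces the estimators, and Section 3 contains the limit theorems and lower bounds. Section 4 treats the two examples of Zwingmann and Holzmann (2016). Section 5 concludes, and Section 6 contains the proofs.

Throughout, $Y,X_1,X_2,\dots$ are i.i.d. with distribution function $F$ and quantile function $Q$, and $X_{1:n}\le\dots\le X_{n:n}$ are the order statistics. The symbol $\Rightarrow$ stands for weak convergence. A correlation involving a constant variable is set to $0$.

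## 2 Estimating quantile and expected shortfall from the singularity

Fix $\alpha\in(0,1)$. We always assume that $F$ is continuous and strictly increasing at $q=Q(\alpha)$. The expected shortfall is then $es=E[Y\mid Y\le q]$. Let $\widehat q_n$ and $\widehat{es}_n$ be the empirical versions.

**Assumption [A]:** There are $a_n\to\infty$ and $\gamma,c_+,c_-\ge0$ such that, for $t\ne0$,
$$a_n\big(Q(\alpha+t/\sqrt n)-q\big)\to g(t)=\begin{cases}c_+t^\gamma,&t>0,\\-c_-|t|^\gamma,&t<0.\end{cases}\tag{1}$$

This is Smirnov's condition $\sqrt n\,(F(q+t/a_n)-\alpha)\to\psi(t)$, written for the inverse functions. His four types of $\psi$ are those whose generalized inverse has the form (1); see Proposition 3 of Zwingmann and Holzmann (2016). We write $\mathcal D(g)$ for the set of all $F$ satisfying [A] with limit $g$, each with its own sequence $(a_n)$.

**Assumption [B]:** $E[Y^21_{Y\le0}]<\infty$.

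Under [A] and [B], Theorem 4 of Zwingmann and Holzmann (2016) states that
$$\big(a_n(\widehat q_n-q),\sqrt n(\widehat{es}_n-es)\big)\Rightarrow(g(W_1),W_2),$$
where $W_1,W_2$ are centred, jointly normal and positively correlated. Their variance formula can be written as
$$\operatorname{Var}W_2=\sigma^2+\frac{1-\alpha}{\alpha}(q-es)^2,\qquad\sigma^2=\frac{\operatorname{Var}(Y\mid Y\le q)}{\alpha}.\tag{2}$$
We consider all cases in which $g(W_1)$ is neither degenerate nor normal.

**Assumption [N]:** The function $g$ is not linear. That is, $c_++c_->0$, and $c_+\ne c_-$ if $\gamma=1$.

Our estimator rests on the fact that such a function has exactly one centre of self-similarity.

**Proposition 1.** *Let $V$ be uniform on $(-3,3)$ and put*
$$R(\theta)=\operatorname{Corr}\big(g(\theta+V),\,g(\theta+2V)\big).$$
*Under [N] we have $R(0)=1$, and $R(\theta)<1$ for $0<|\theta|\le2$.*

Let $r_n(j,k)$ be the sample correlation of the pairs
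$$(X_{j+i:n},\,X_{j+2i:n}),\qquad|i|\le3k.$$
It compares the data around rank $j$ with the data in a window twice as wide. We maximize it on successively finer scales:

1. Put $l_n=\lfloor\frac23\log_2n\rfloor$ and $J_{l_n}=\lceil n\alpha\rceil$.
2. For $l=l_n,\dots,1$, let $J_{l-1}$ be the smallest maximizer of $r_n(j,2^l)$ over $|j-J_l|\le2^l$.
3. With $J=J_0$, define
$$\widetilde q_n=X_{J:n},\qquad\widetilde{es}_n=\frac1J\sum_{i=1}^JX_{i:n}.$$

All ranks used are within $8n^{2/3}$ of $\lceil n\alpha\rceil$, so the definition makes sense for large $n$. Searching from coarse to fine is a familiar device (Robertson and Cryer, 1974), as is the correlation of a quantile plot (Filliben, 1975). Plotting the sample against itself removes the need to know $g$ or $a_n$.

## 3 Joint asymptotic theory and optimality

Let $N=\#\{i\le n:X_i\le q\}$ be the unobserved rank of the quantile, and put
$$b_n=a_{n^2}.$$

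**Theorem 2.** *Under [A] and [N] there are $C,c>0$, depending only on $g$, such that for all sufficiently large $n$ and all $x\ge0$,*
$$P(|J-N|>x)\le Ce^{-cx}+Ce^{-cn^{1/3}}.\tag{3}$$
*Moreover, $b_n(\widetilde q_n-q)=O_P(1)$.*

*Remark.* The interval $[X_{J-m_n:n},X_{J+m_n:n}]$ therefore covers $q$ with probability tending to one, however slowly $m_n\to\infty$. The sample size from which (3) holds depends on $F$ only through the speed of convergence in (1). The bound is thus uniform over classes on which that convergence is uniform.

For the ES, the second term in (2) disappears.

**Theorem 3.** *Under [A], [B] and [N], with $\varphi(y)=(y-es)1_{y\le q}/\alpha$,*
$$\sqrt n(\widetilde{es}_n-es)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_i)+o_P(1)\Rightarrow W\sim\mathcal N(0,\sigma^2).\tag{4}$$
*The estimator is regular and efficient at $F$, in the sense of the convolution theorem, in the submodel of $\mathcal D(g)$ whose distribution functions agree with $F$ near $q$.*

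*Remark.* The variance $\sigma^2$ is what post-stratification achieves when $q$ is known (compare Haberman, 1984). The same applies to a spectral risk measure $\sum_{m=1}^sp_m\,es_{\alpha_m}$ if [A] and [N] hold at each of $\alpha_1<\dots<\alpha_s$. Put $\alpha_0=0$, $q_{\alpha_0}=-\infty$, $\pi_m=\alpha_m-\alpha_{m-1}$ and $v_m=\sum_{l\ge m}p_l/\alpha_l$. Let $\bar X_m$ be the mean of the order statistics between the $(m-1)$th and $m$th estimated rank. Applying the proof of (4) to each stratum shows that $\sum_mv_m\pi_m\bar X_m$ is asymptotically normal with variance
$$\sum_mv_m^2\pi_m\operatorname{Var}(Y\mid q_{\alpha_{m-1}}<Y\le q_{\alpha_m}).$$

We next look for the best limit law of a quantile estimator. Call $g$ *two-sided* if $\gamma,c_+,c_->0$. In this case put $\beta=1/\gamma$ and $\psi=g^{-1}$, and write $\psi(I)$ for the increment of $\psi$ over an interval $I$. Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $\psi'$, and put
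$$Z_I(u)=e^{\psi(I)-\psi(I-u)}\prod_{x\in\Pi\cap I}\frac{\psi'(x-u)}{\psi'(x)}.$$
For $\beta<2$, Lemma 10 below allows us to define
$$Z(u)=\lim_{I\uparrow\mathbb R}Z_I(u),\qquad\zeta=\frac{\int uZ(u)\,du}{\int Z(u)\,du}.$$
This is the limit of the Pitman estimator in the parametric theory of Ibragimov and Has'minskii (1981). For $\beta\ge2$ we put $\zeta=0$.

To refine $\widetilde q_n$, write $x_i=X_{J+i:n}$ and $\ell=\lceil\sqrt n\rceil$. In the manner of Pickands (1975), set
$$\widehat\gamma=\log_2\frac{x_{2\ell}-x_0}{x_\ell-x_0},\qquad\widehat\rho=\frac{x_0-x_{-\ell}}{x_\ell-x_0}.$$
Let $\widehat\psi$ be the inverse of the function in (1) with $(\gamma,c_+,c_-)=(\widehat\gamma,1,\widehat\rho)$. Fix integers $1\le m<k$. For $\beta<2$ we use
$$q_n^*=\frac{\int_{x_{-m}}^{x_m}u\Lambda(u)\,du}{\int_{x_{-m}}^{x_m}\Lambda(u)\,du},\qquad\Lambda(u)=\prod_{i=-k}^k\frac{\widehat\psi'(x_i-u)}{\widehat\psi(x_k-u)-\widehat\psi(x_{-k}-u)},\tag{5}$$
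and for $\beta\ge2$ we use
$$q_n^*=\frac1m\sum_{l=1}^m\frac{\widehat\rho\,x_{2^l}+x_{-2^l}}{1+\widehat\rho}.\tag{6}$$
If a formula is undefined, we set $q_n^*=\widetilde q_n$.

**Theorem 4.** *Let $g$ be two-sided and satisfy [N], and let $\varepsilon>0$. One can choose $m$ and $k$, depending only on $g$ and $\varepsilon$, such that for every $F\in\mathcal D(g)$ satisfying [B],*
$$\limsup_{n\to\infty}d_P\Big(\big(b_n(q_n^*-q),\sqrt n(\widetilde{es}_n-es)\big),\,(\zeta,W)\Big)\le\varepsilon.$$
*Here $d_P$ is the Prokhorov distance between the laws, and $\zeta$ and $W$ are independent. The statement for the first coordinate does not require [B].*

For each $F$, letting $m$ and $k$ grow suitably slowly therefore gives weak convergence to $(\zeta,W)$.

The following lower bounds apply to arbitrary estimators $T_n$, which may depend on $g$. Like the upper bounds, they concern distributions that do not change with $n$.

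**Theorem 5.** *Let $g$ satisfy [N].*

*a. For every $(T_n)$ and every positive sequence $\eta_n\to0$ there is an $F\in\mathcal D(g)$ under which $b_n(T_n-q)$ is not $O_P(\eta_n)$.*

*b. If $g$ is two-sided, then for every $(T_n)$ there is an $F\in\mathcal D(g)$ under which $b_n(T_n-q)$ is not $o_P(1)$.*

*c. If $g$ is two-sided, then*
$$\lim_{M\to\infty}\ \inf_{(T_n)}\ \sup_{F\in\mathcal D(g)}\ \limsup_{n\to\infty}E_F\big[b_n^2(T_n-q)^2\wedge M\big]=E\zeta^2.\tag{7}$$
*For $\beta<2$ this constant is positive and finite.*

Thus for $\beta\ge2$ the limiting error can be made arbitrarily small on the whole domain, but it cannot be made to vanish.

Assumption [N] cannot be dropped. With a continuous positive density, the empirical estimators are efficient (van der Vaart, 1998, Section 25.7). A pretest of Hodges' type lets the data choose between the two pairs. Let $\lambda_n$ be the sample correlation of $(i,X_{\lceil n\alpha\rceil+i:n})$ over $|i|\le3\cdot2^{l_n}$. Use the new estimators if $1-\lambda_n>1/\log n$, and the empirical ones otherwise.

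**Proposition 6.** *With probability tending to one, this rule selects the new estimators under [A] and [N], and the empirical ones if $F(q+t)=\alpha+ft+O(|t|^{1+\delta})$ for some $f,\delta>0$.*

The uniqueness of the centre of self-similarity also settles at how many levels a non-normal limit can occur.

**Proposition 7.** *For every $F$, the set of levels at which [A] and [N] hold is countable. Every countable subset of $(0,1)$ arises in this way.*

## 4 Examples

### 4.1 A kink at the quantile

Let $\alpha=1/5$, and let the density be $1/5$ on $(-1,0]$ and $8/5$ on $(0,1/2]$. Then $a_n=\sqrt n$, so $\widetilde q_n$ converges at rate $n$. We have $\beta=1$ and
$$Z(u)=e^{7u/5}\,8^{-\Pi(0,u]}\quad(u>0),\qquad Z(u)=e^{7u/5}\,8^{\Pi(u,0]}\quad(u<0).$$
The asymptotic variance for the ES falls from $17/12$ to $5/12$. (Zwingmann and Holzmann print $5/3$ for the former. Their general formula gives $17/12$, which matches their simulated standard deviation $1.19$.)

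### 4.2 A double zero of the density

Let $\alpha=1/2$ and $F(x)=((x-1)^3+1)/2$ on $[0,2]$, so that $\beta=3$. The rate for the quantile improves from $n^{1/6}$ to $n^{1/3}$. The asymptotic variance for the ES falls from $51/80$ to $3/40$. Asymptotically, the empirical ES needs $8.5$ times as many observations as $\widetilde{es}_n$.

## 5 Conclusions and discussion

A non-normal limit of the empirical quantile always signals unused information. Using it squares the effective sample size for the quantile, and makes the ES as easy to estimate as if the quantile were known.

The gain depends on the singularity being at level $\alpha$. Reweighting the two sides of $q$ so that the left has mass $\alpha+t/\sqrt n$ produces contiguous laws. Under these, our estimators still follow the singular point, although it is no longer the quantile. In particular, the rule of Proposition 6 is not an improvement uniformly over all distributions.

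Our results are asymptotic. The constants in (3) come from a compactness argument, and we have not studied how large $n$ must be in practice. The exact minimax constant for functions $g$ that are not two-sided is also left open.

## 6 Proofs

We write $X_i=Q(U_i)$ with independent uniform $U_i$, so that $N=\#\{i:U_i\le\alpha\}$. For small $h>0$ put
$$g_h(t)=a_{\lceil h^{-2}\rceil}\big(Q(\alpha+ht)-q\big).$$
By (1) and monotonicity,
$$g_h\to g\quad\text{as }h\downarrow0,\text{ uniformly on compact subsets of }\mathbb R\setminus\{0\}.\tag{8}$$
The $g_h$ are eventually uniformly bounded on each bounded set. If $\gamma>0$, the convergence is also uniform near $0$. Note that
$$b_n(X_{i:n}-q)=g_{1/n}\big(n(U_{i:n}-\alpha)\big).\tag{9}$$

### 6.1 Proofs of Propositions 1, 6 and 7

*Proof of Proposition 1.* Both variables are non-degenerate, since their arguments range over a neighbourhood of $0$ and $c_++c_->0$. As $g(2t)=2^\gamma g(t)$, we have $R(0)=1$. If $R(\theta)=1$, then for some $A>0$ and $B$,
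$$g(\theta+2t)=Ag(\theta+t)+B\quad\text{for almost all }t\in(-3,3).$$

The function $g$ is analytic away from $0$. It agrees almost everywhere near $0$ with an analytic function only if $\gamma$ is an odd integer and $c_+=c_-$. Outside this case, the two sides fail to be analytic exactly at $-\theta/2$ and $-\theta$ respectively, so $\theta=0$.

In the remaining case $g(t)=c_+t^\gamma$ with $\gamma\ge3$, by [N]. The two sides are then polynomials whose only critical points are $-\theta/2$ and $-\theta$, and again $\theta=0$. ∎

*Proof of Proposition 6.* Put $k=2^{l_n}$, $h=k/n$ and $t_i=(U_{\lceil n\alpha\rceil+i:n}-\alpha)/h$. Since $\max_i|U_{i:n}-i/n|=O_P(n^{-1/2})$, we have $t_i=i/k+O_P(n^{-1/6})$ uniformly in $|i|\le3k$.

Under [A] and [N], $\lambda_n$ is the correlation of the pairs $(i/k,g_h(t_i))$. By (8) and bounded convergence it tends in probability to $\operatorname{Corr}(V,g(V))<1$.

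In the smooth case $Q(\alpha+u)=q+u/f+O(|u|^{1+\delta})$. Hence, uniformly in $i$,
$$f\,(Q(\alpha+ht_i)-q)/h=i/k+O_P(n^{-1/6}+n^{-\delta/3}),$$
and so $1-\lambda_n=o_P(1/\log n)$. ∎

*Proof of Proposition 7.* Put $K(v,h)=\operatorname{Corr}(Q(v+hV),Q(v+2hV))$. If [A] and [N] hold at $\alpha$, then $K(\alpha+\theta h,h)\to R(\theta)$ as $h\downarrow0$, by (8). By Proposition 1 there is an integer $m(\alpha)$ such that
$$K(\alpha,h)>K(\alpha\pm h,h)\quad\text{for }0<h<1/m(\alpha).$$
Two such levels $\alpha,\alpha'$ with the same $m$ and at distance $h<1/m$ would satisfy $K(\alpha,h)>K(\alpha',h)>K(\alpha,h)$. Thus each $m$ belongs to only finitely many levels.

Conversely, $Q(u)=u+\sum_j2^{-j}(u-\alpha_j)_+$ has positive finite one-sided derivatives everywhere, and they differ exactly at the $\alpha_j$. ∎

### 6.2 Auxiliary results

**Lemma 8.** *For $\varepsilon\in(0,1)$ there are $C,c>0$ such that, for $1\le k\le n\min(\alpha,1-\alpha)/9$, the event*
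$$E_k=\Big\{\max_{|i|\le8k}|n(U_{N+i:n}-\alpha)-i|\le\varepsilon k\Big\}$$
*has probability at least $1-Ce^{-ck}$. The event is understood to include that these ranks lie in $\{1,\dots,n\}$.*

*Proof.* Put $N(s)=\#\{i:U_i\le\alpha+s/n\}-N$. Then $|N(s)|$ is binomial with mean $|s|$. Apply Bernstein's inequality on a grid of $O(1/\varepsilon)$ points with mesh at most $\varepsilon k/4$, and use monotonicity between grid points. This gives $\sup_{|s|\le9k}|N(s)-s|\le\varepsilon k/2$ with the stated probability.

On that event $N(i-\varepsilon k)<i<N(i+\varepsilon k)$ for $|i|\le8k$. The claim follows, since $U_{N+i:n}\le\alpha+s/n$ if and only if $N(s)\ge i$. ∎

The next lemma is deterministic and shows that one step of the search halves the error.

**Lemma 9.** *Under [N] there is an $\varepsilon\in(0,1)$, depending only on $g$, with the following property. Suppose that*

- *$G$ is non-decreasing on $[-9,9]$, with $|G(t)-g(t)|\le\varepsilon$ for $\varepsilon\le|t|\le9$;*
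- *$k\ge1/\varepsilon$, and $|t_i-i/k|\le\varepsilon$ for $|i|\le8k$.*

*Let $r(j)$ be the correlation of the pairs $(G(t_{j+i}),G(t_{j+2i}))$, $|i|\le3k$. Then $r(0)>r(j)$ whenever $k/2\le|j|\le2k$.*

*Proof.* Otherwise there are counterexamples along a sequence $\varepsilon\to0$. Passing to a subsequence, $j/k\to\theta$ with $1/2\le|\theta|\le2$.

Let $\iota$ be uniform on $\{-3k,\dots,3k\}$, coupled along the sequence so that $\iota/k\to V$ almost surely. Then
$$G(t_{j+\iota})\to g(\theta+V),\qquad G(t_{j+2\iota})\to g(\theta+2V)$$
almost surely and boundedly. The limits are non-degenerate, so $r(j)\to R(\theta)<1$. In the same way $r(0)\to R(0)=1$, a contradiction. ∎

The last lemma collects properties of the Poisson likelihood. Results of this kind are in Ibragimov and Has'minskii (1981); we prove the form that we need. Let $P_u$ be the law of $\Pi+u$. Let $H(x)$ be $\Pi(0,x]-\psi(x)$ for $x\ge0$, and $-\Pi(x,0]-\psi(x)$ for $x<0$. For $\beta<2$ fix $\eta$ with $\beta/2<\eta<\min(1,\beta)$. By the law of the iterated logarithm, almost surely
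$$H(x)=O(|x|^\eta),\qquad|x|\to\infty.\tag{10}$$

**Lemma 10.** *Let $g$ be two-sided with $\beta<2$, and assume [N]. Almost surely, $Z(u)\in(0,\infty)$ exists for all $u\notin\Pi$, the ratio $Z_I(u)/Z(u)$ tends to $1$ locally uniformly as $I\uparrow\mathbb R$, and $\int(1+|u|)Z(u)\,du<\infty$. Moreover, $P_u$ is equivalent to $P_0$, with density $Z(u)$.*

*Proof.* Let $|u|\le L$, $w\ge2L$ and $[-w,w]\subset I'\subset I$. Put $f_u(x)=(\beta-1)\log(1-u/x)$. Then
$$\log\frac{Z_I(u)}{Z_{I'}(u)}=\int_{I\setminus I'}f_u\,dH-\int_{I\setminus I'}(e^{f_u}-1-f_u)\,d\psi.$$
Uniformly in $u$ we have $f_u(x)=O(1/|x|)$ and $f_u'(x)=O(1/x^2)$. Integration by parts and (10) bound the first integral by $O(w^{\eta-1})$. The second is $O(w^{\beta-2})$. This proves existence and uniform convergence.

Poisson laws with almost everywhere positive intensities $\mu_0,\mu_1$ are equivalent if $\int(\sqrt{\mu_1}-\sqrt{\mu_0})^2<\infty$ (Skorokhod, 1957). Here the integrand is locally integrable and $O(|x|^{\beta-3})$ at infinity, so the criterion applies. Since $Z_I(u)$ is the likelihood ratio of the restrictions to $I$, martingale convergence gives $Z(u)=dP_u/dP_0$.

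For integrability, let $A_K=\{|H(x)|\le K(1+|x|^\eta)\text{ for all }x\}$. Then $P_0(A_K)\to1$ as $K\to\infty$, and $E_0[Z(u)1_{A_K}]=P_u(A_K)$. Under $P_u$, with $s=\operatorname{sign}u$, the mean of $H(t|u|)$ is
$$|u|^\beta\big(\psi(t-s)-\psi(-s)-\psi(t)\big).$$
By [N], $\psi'$ is not periodic, so the bracket is non-zero for some $t=t(s)$. As $\eta<\beta$, for large $|u|$ the event $A_K$ forces a Poisson variable with mean $O(|u|^\beta)$ to deviate from its mean by a fixed multiple of $|u|^\beta$. Hence $P_u(A_K)\le C_Ke^{-c|u|^\beta}$. By Fubini's theorem, the integral is finite almost surely on each $A_K$. ∎

### 6.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $\varepsilon$ from Lemma 9. By (8), for large $n$ every $g_h$ with $h\le n^{-1/3}$ qualifies as $G$ in that lemma.

Let $k=2^l\ge1/\varepsilon$ with $l\le l_n$. Suppose that $E_k$ occurs and $|J_l-N|\le k$. Apply Lemma 9 with $G=g_{k/n}$ and $t_i=n(U_{N+i:n}-\alpha)/k$. Correlations are invariant under increasing affine maps, so
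$$r_n(N,k)>r_n(j,k)\qquad\text{for }k/2\le|j-N|\le2k.$$
The search range contains $N$ and lies within distance $2k$ of it. Therefore $|J_{l-1}-N|\le2^{l-1}$.

By Hoeffding's inequality, $|J_{l_n}-N|\le2^{l_n}$ outside an event of probability at most $Ce^{-cn^{1/3}}$. Fix $p\le l_n$ with $2^p\ge1/\varepsilon$. By Lemma 8, all $E_{2^l}$ with $p<l\le l_n$ occur outside an event of probability at most $Ce^{-c2^p}$. Induction then gives $|J_p-N|\le2^p$.

The remaining steps move the rank by less than $2^{p+1}$ in total, whatever the data. Hence $|J-N|\le3\cdot2^p$. Taking the largest $p\le l_n$ with $3\cdot2^p\le x$ proves (3); bounded $x$ are covered by enlarging $C$.

Finally, (3) and Lemma 8 give $n(U_{J:n}-\alpha)=O_P(1)$, and (9) gives the rate. ∎

*Proof of Theorem 3.* There are $O_P(1)$ order statistics with rank between $N$ and $J$, and they all equal $q+o_P(1)$. Thus
$$J(\widetilde{es}_n-es)=\sum_{i=1}^n(X_i-es)1_{X_i\le q}+O_P(1).$$
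Since $J/n\to\alpha$ in probability, (4) follows.

Consider the paths $dF_t=(1+th)\,dF$, where $h$ is bounded, vanishes near $q$, and has integral zero on each side of $q$. Then $F_t=F$ near $q$. Every score of the submodel has integral zero on each side of $q$, and since $F$ has no atom at $q$, these $h$ are dense among such functions in $L^2(F)$. In particular, $\varphi$ lies in their closure. Moreover,
$$es(F_t)=es+tE[h(Y)\varphi(Y)].$$
So $\varphi$ is the efficient influence function. An estimator with the expansion (4) is then regular, and the limit law of any regular estimator is a convolution of $\mathcal N(0,\sigma^2)$ with another law (van der Vaart, 1998, Lemma 25.23 and Theorem 25.20). ∎

### 6.4 Proof of Theorem 4

**Step 1.** *Passage to the Poisson process.*

Let $\dots<\Gamma_0<0<\Gamma_1<\dots$ be the points of a unit-rate Poisson process, and take $\Pi=\{g(\Gamma_i)\}$. By Poisson approximation, $(n(U_{N+i:n}-\alpha))_i$ converges to $(\Gamma_i)_i$ in finite-dimensional distributions.

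Under [B] this convergence is joint with (4), and the limits are independent. To see this, fix $K$ and replace each $U_i$ in $[\alpha-K/n,\alpha+K/n]$ by a fresh uniform point from the complement. The modified sample is independent of the points removed, and the normalized sum in (4) changes by $O_P(n^{-1/2})$.

By (3), Lemma 8 and (8), $\widehat\gamma\to\gamma$ and $\widehat\rho\to c_-/c_+$ in probability. So $\widehat\psi$ tends to a constant multiple of $\psi$, and the constant cancels in (5).

Both (5) and (6) are equivariant under increasing affine maps. They are also continuous in $(\widehat\gamma,\widehat\rho)$ and the finitely many $x_i$ involved, at strictly increasing $x_i$. For (5) this holds because the singularities of $\Lambda$ are separated and have exponent greater than $-1$, which gives uniform integrability.

By (3), every subsequence has a further subsequence along which the above variables converge jointly with $J-N$. The limit $D$ of $J-N$ satisfies
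$$P(|D|>x)\le Ce^{-cx},\tag{11}$$
with constants depending only on $g$. By (9), the pair in the theorem converges along this subsequence to $(\zeta^*(D),W)$. Here $\zeta^*(d)$ is (5) or (6), evaluated at $x_i=g(\Gamma_{d+i})$ with the true parameters.

**Step 2.** *The case $\beta<2$.*

Fix $d$ and put $I=[g(\Gamma_{d-k}),g(\Gamma_{d+k})]$. Almost surely, both endpoints have exact order $w=k^\gamma$ in absolute value. With $\Delta=\psi(I-u)-\psi(I)$,
$$\frac{\Lambda(u)}{\Lambda(0)}=Z_I(u)\,e^{\Delta}\Big(1+\frac{\Delta}{\psi(I)}\Big)^{-\Pi(I)}.$$
Locally uniformly in $u$ we have $\Delta=O(w^{\beta-1})$. Also $\psi(I)\asymp w^\beta$, and $\Pi(I)=\psi(I)+O(w^\eta)$ by (10). The product of the last two factors is therefore $\exp(O(w^{\eta-1}+w^{\beta-2}))$, which tends to $1$.

For an interval $B$ write $\zeta_B=\int_BuZ(u)\,du/\int_BZ(u)\,du$. By Lemma 10, almost surely $\zeta^*(d)\to\zeta_B$ as $k\to\infty$, where $B=[g(\Gamma_{d-m}),g(\Gamma_{d+m})]$. By the same lemma, $\zeta_B\to\zeta$ as $m\to\infty$.

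**Step 3.** *The case $\beta\ge2$.*

Now $\gamma\le1/2$, and $\Gamma_i=i+O(|i|^{2/3})$ almost surely. By Taylor expansion, the $l$th summand of (6) equals
$$\frac{\gamma c_+c_-}{c_++c_-}\,2^{l(\gamma-1)}S_l+o(1),\qquad S_l=\Gamma_{d+2^l}+\Gamma_{d-2^l},$$
almost surely as $l\to\infty$. For $2^l>|d|$, the $S_l$ have bounded means, independent increments and variances $O(2^l)$. The variables $2^{l(\gamma-1)}S_l$ thus have means tending to $0$ and covariances $O(2^{-|l-l'|/2})$. Their averages tend to $0$ in probability, so $\zeta^*(d)\to0=\zeta$ in probability as $m\to\infty$.

**Step 4.** *Uniformity in $F$.*

For every $x$,
$$P(|\zeta^*(D)-\zeta|>\varepsilon)\le Ce^{-cx}+\sum_{|d|\le x}P(|\zeta^*(d)-\zeta|>\varepsilon).$$
The right side depends neither on $F$ nor on the subsequence. By Steps 2 and 3 it is below $\varepsilon$ if we choose first $x$, then $m$, then $k$ large. Since $\zeta$ is a function of $(\Gamma_i)$, it is independent of $W$. ∎

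### 6.5 Proof of Theorem 5

**Step 1.** *Moving the singularity within the domain.*

Let $\chi$ equal $1$ on $[-\frac12,\frac12]$, vanish outside $[-1,1]$, and be linear in between. For bounded $w_j>0$ and $s_j\ge0$ with $\sum_js_j/w_j\le1/4$, put
$$S(x)=x+\sum_{j\ge1}s_j\chi(x/w_j).\tag{12}$$
This map is increasing and bi-Lipschitz, and as $x\to0$,
$$|S(x)-S(0)-x|\le2|x|\sum_{j:\,w_j<2|x|}s_j/w_j=o(|x|).$$
Suppose that $Y\sim F_0\in\mathcal D(g)$ has $\alpha$-quantile $0$. Then the law of $S(Y)$ belongs to $\mathcal D(g)$, with the same $(a_n)$ and with $\alpha$-quantile $\sum_js_j$.

**Step 2.** *Proof of part a.*

Choose a continuous increasing function $e$ with $e(0)=0$ and $e(n^{-2})\ge\eta_n^{1/4}$. Put $v(u)=u^\gamma$ if $\gamma>0$, and $v(u)=1/\log(1/u)$ if $\gamma=0$. Define $F_0$ by
$$Q(\alpha\pm u)=\pm(c_\pm+e(u))\,v(u).$$
Then $F_0\in\mathcal D(g)$ with $b_n=1/v(1/n)$. For each $t>0$, eventually
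$$b_n|Q(\alpha\pm t/n)|\ge\eta_n^{1/4}t^\gamma/2>\eta_n^{1/3}.$$
Hence $nP(|Y|\le\eta_n^{1/3}/b_n)\to0$.

Choose $n_j\uparrow\infty$ with $\sum_j\eta_{n_j}^{1/3}\le1/4$. In (12) take
$$w_j=\eta_{n_j}^{1/3}/b_{n_j},\qquad s_j=\omega_j\,\eta_{n_j}^{2/3}/b_{n_j},$$
where the $\omega_j$ are independent and uniform on $[0,1]$. With probability tending to one, none of $n_j$ independent copies of $Y$ lies in $[-w_j,w_j]$. On that event the transformed sample does not involve $\omega_j$, while $q=\sum_is_i$. Integrating over $\omega_j$ first gives
$$E_\omega P\big(b_{n_j}|T_{n_j}-q|\le\eta_{n_j}^{5/6}\big)\le2\eta_{n_j}^{1/6}+o(1).$$
By Fatou's lemma, for almost every $\omega$ these probabilities tend to $0$ along a subsequence. Any such $\omega$ gives the required $F$.

**Step 3.** *Proof of part b.*

Suppose that $b_n(T_n-q)=o_P(1)$ throughout $\mathcal D(g)$. Let $F_0$ have quantile function $g(\cdot-\alpha)$, so that $b_n=n^\gamma$. We choose $1=n_0<n_1<\dots$ inductively and use (12) with
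$$s_j=1/b_{n_j},\qquad w_j=2^{j+2}/b_{n_j}.$$
Let $F_j$ be the law obtained from the first $j$ terms, and let $q_j$ be its quantile.

Given $F_{j-1}$, let $G_n$ be the law $F_j$ that would result from the choice $n_j=n$. For large $n$, the first $j-1$ terms of (12) act as a translation on $[-w_j,w_j]$. So $G_n$ and $F_{j-1}$ agree outside an interval to which both give the same mass, of order $1/n$. By homogeneity of $g$, their conditional laws on that interval become, after rescaling, two equivalent laws not depending on $n$.

Under $G_n^{\otimes n}$, the likelihood ratio $dG_n^{\otimes n}/dF_{j-1}^{\otimes n}$ is therefore a product of $O_P(1)$ independent finite factors with a fixed law. It is tight, so $G_n^{\otimes n}$ is contiguous to $F_{j-1}^{\otimes n}$. Hence $b_n(T_n-q_{j-1})\to0$ in probability under $G_n$ as well. Choose $n_j$ so large that
$$P_{F_j}\big(b_{n_j}|T_{n_j}-q_{j-1}|\le\tfrac12\big)\ge1-2^{-j},\qquad n_{j-1}P_{F_0}(|Y|\le w_j)\le2^{-j}.$$

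Let $F\in\mathcal D(g)$ be the law obtained from all terms. Samples of size $n_j$ from $F$ and $F_j$ can be coupled to agree with probability at least $1-2^{-j}$. The quantile of $F$ is at least $q_{j-1}+1/b_{n_j}$. Thus $P_F(b_{n_j}|T_{n_j}-q|\ge\frac12)\to1$, a contradiction.

**Step 4.** *Proof of part c.*

Theorem 4 gives "$\le$" in (7), which settles the case $\beta\ge2$. Let $\beta<2$.

Consider estimating $u$ from $\Pi+u$ under squared loss, with the uniform prior on $[-L,L]$, as in Girshick and Savage (1951). By Lemma 10 and shift invariance, the error of the posterior mean under $P_u$ has the law of $\zeta_{[-L-u,L-u]}$. The Bayes risk is therefore
$$B_L=\frac12\int_{-1}^1E\,\zeta^2_{[-L(1+s),\,L(1-s)]}\,ds.$$
It is positive because the posterior has a density. By Fatou's lemma, $\liminf_{L\to\infty}B_L\ge E\zeta^2$.

For $\theta\in[0,1]$ let $F_\theta(x)=\alpha+\delta\psi(x-\theta)$ on $[-1,2]$, and spread the remaining masses uniformly on $[-2,-1]$ and $[2,3]$. For small $\delta>0$, the masses of these three intervals are bounded away from $0$ and Lipschitz in $\theta$. Further, $F_\theta\in\mathcal D(g)$ has quantile $\theta$ and $b_n=(\delta n)^{1/\beta}$.

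Fix $\tau>1$ and consider a cell of parameters $\theta=\theta_0+u/(\tau b_n)$, $|u|\le L$, inside $[0,1]$. On $[-1,2]$, the process $\theta_0+(\Pi+u)/(\tau b_n)$ is Poisson with mean measure $\tau^\beta n\,dF_\theta$. From it we build a sample of size $n$ without knowing $u$:

1. Draw the counts of the three intervals from their multinomial law under $F_{\theta_0}$.
2. Fill the outer intervals with uniform variables.
3. Fill the middle interval with a random subset of the Poisson points, and order the whole sample at random.

Since $\tau>1$, there are enough Poisson points with probability tending to one. Since $n/b_n^2\to0$, the multinomial laws under $\theta_0$ and $\theta$ are at total variation distance $o(1)$. So the constructed sample is at distance $o(1)$ from $F_\theta^{\otimes n}$, uniformly in $\theta_0$ and $u$.

Apply $T_n$ to this sample, and estimate $u$ by the projection of $\tau b_n(T_n-\theta_0)$ onto $[-L,L]$. The squared error is at most $\tau^2[b_n^2(T_n-\theta)^2\wedge4L^2]$, and its Bayes risk is at least $B_L$. Averaging over disjoint cells that cover $[0,1]$ up to length $o(1)$ yields
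$$\liminf_{n\to\infty}\int_0^1E_{F_\theta}\big[b_n^2(T_n-\theta)^2\wedge4L^2\big]\,d\theta\ge\tau^{-2}B_L.$$
The integrand is bounded, so the reverse Fatou lemma applies. Letting $\tau\downarrow1$, we obtain
$$\sup_\theta\limsup_{n\to\infty}E_{F_\theta}\big[b_n^2(T_n-\theta)^2\wedge4L^2\big]\ge B_L.$$
Letting $L\to\infty$ proves (7). It also follows that $E\zeta^2\ge B_L>0$.

For finiteness, take $T_n=\widetilde q_n$ in (7). Its subsequential limits are $g(\Gamma_D)$, and by the Cauchy–Schwarz inequality
$$Eg(\Gamma_D)^2\le\sum_d\big(Eg(\Gamma_d)^4\big)^{1/2}P(D=d)^{1/2}.$$
By (11), this is bounded by a finite constant depending only on $g$. ∎
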